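# A Curse of Dimensionality for Head Dominance in Long-Tailed Recognition

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the weights of a wide ReLU network approach the Head-only solution as the imbalance factor $\mathrm{IF}$ grows. Molahasani, Greenspan, and Etemad proved the rate $\mathcal O(1/\sqrt{\mathrm{IF}})$ under an assumed local error bound. We show that for two-layer networks on $\mathbb R^d$, trained with squared loss and weight decay, the width-independent rate is $\mathrm{IF}^{-1/d}$. The upper bound holds for regular Head densities and anti-concentrated Tails, with no assumption on the loss landscape. Two Gaussian Head classes and a Tail supported on random points attain it up to logarithmic factors. In high dimension, we construct Tails of bounded density for which the full-data weights are almost orthogonal to those of every Head-only solution, with $\mathrm{IF}$ as large as $e^{cd}$. Both lower bounds hold for exact minimizers on finite datasets, with width and sample size polynomial in $d$ and $\mathrm{IF}$.

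## 1 Introduction

In Long-Tailed Recognition (LTR), a few Head classes supply most of the training data, and the Tail classes enter the loss with a weight of order $1/\mathrm{IF}$. One therefore expects the trained model to resemble a model that never saw the Tail. We call this *Head dominance*.

Molahasani, Greenspan, and Etemad [1] made this expectation quantitative in weight space. They placed the full-data minimizer within $\mathcal O(1/\sqrt{\mathrm{IF}})$ of the set of Head-only minimizers. This bound motivates their reformulation of LTR as Continual Learning (CL), and it justifies initializing their algorithm from either solution. For neural networks, their proof assumes a Hölder-$1/2$ error bound whose constant may depend on the width and the dataset. Since wide networks have many nearly equivalent configurations, we ask: *What rate of Head dominance holds regardless of the size of the network?*

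The answer comes from comparing two costs. Neurons can be displaced by $h$, in a pattern that oscillates at scale $h$, while changing the Head objective by only $h^{d+2}$. A Tail with about $1/h$ support points can gain $h^2/\mathrm{IF}$ from such a displacement. The two balance at $h=\mathrm{IF}^{-1/d}$, and we prove that this is the true rate.

We make four contributions.

① **An Error Bound for All Widths:** We prove an error bound with the optimal exponent $1/(d+2)$ (Theorem 3.3).

② **The Sharp Rate:** We prove the upper bound $\mathcal O(\mathrm{IF}^{-1/d})$ for anti-concentrated Tails and match it up to logarithms (Theorems 3.4 and 3.6). The square-root law is the case $d=2$.

③ **Failure in High Dimensions:** The two sets of hidden weights can be almost orthogonal at exponentially large imbalance (Theorem 3.8).

④ **Finite Datasets:** The lower bounds transfer to finite training problems of polynomial size (Proposition 3.9).

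## 2 Related Work

For one fixed problem with quadratic growth and Lipschitz losses, classical perturbation theory improves the rate of [1] to $\mathcal O(1/\mathrm{IF})$ [2]. For optimization over measures, which includes wide networks, comparable stability is known when the minimizer is sparse and nondegenerate [3, 4]. We drop these assumptions and find the exponent that remains. Our upper bound draws on ideas from convex geometry [5, 6] and optimal transport [7–9]. Appendix A gives details.

## 3 Proposed Approach

### 3.1 Training on Long-Tailed Distributions

Inputs lie in $\mathbb R^d$ with $d\ge2$. Labels are one-hot vectors $y\in\mathbb R^k$, with $k=k_H+k_T$. Let $P_H$ and $P_T$ be the uniform mixtures of the $k_H$ Head classes and the $k_T$ Tail classes. Each Head class is $\mathrm{IF}$ times as frequent as each Tail class, so the training distribution is
$$P=(1-\varepsilon)P_H+\varepsilon P_T,\qquad \varepsilon=\frac{k_T}{k_H\mathrm{IF}+k_T}.$$
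A network of width $m$ and its weight decay penalty are
$$f_\theta(x)=\sum_{j=1}^m a_j\langle w_j,x\rangle_++Bx+b,\qquad R(\theta)=\frac\mu2\sum_{j=1}^m\big(\|a_j\|^2+\|w_j\|^2\big),$$
where $a_j\in\mathbb R^k$, $w_j\in\mathbb R^d$, and $\mu>0$. The affine term is unpenalized, as in [11]. For a distribution $Q$, put
$$\mathcal L_Q(\theta)=\tfrac12\mathbb E_Q\|f_\theta(x)-y\|^2,\qquad F_Q=\mathcal L_Q+R.$$
We write $F=F_P$ and abbreviate the subscripts $P_H,P_T$ to $H,T$.

Four operations preserve both $f_\theta$ and $R(\theta)$:

- permuting the neurons;
- adding zero neurons;
- splitting $(a,w)$ into $\sqrt\lambda\,(a,w)$ and $\sqrt{1-\lambda}\,(a,w)$;
- flipping $w$ to $-w$ while adding $aw^\top$ to $B$.

We factor these out, so that no lower bound comes from a choice of representation.

**Definition 3.1.** A network is *$\eta$-optimal* for an objective if its value is within $\eta$ of the infimum over all widths. The distance $\operatorname{dist}(\theta,\theta')$ is the infimum of the Euclidean distance between networks of equal width obtained from $\theta$ and $\theta'$ by the four operations.

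### 3.2 Wide Networks: Upper Bounds

**Assumption 3.2.** The Head inputs have a density that is at least $p_0>0$ on the unit ball and at most $p_1e^{-\|x\|}$ everywhere. The Tail inputs satisfy $0<\|x\|\le r_T$.

Every finite mixture of nondegenerate Gaussians is an admissible Head. Constants in this subsection depend only on $d,k,\mu,p_0,p_1,r_T$.

> **Theorem 3.3.** Under Assumption 3.2, any two networks that are $\eta$-optimal for $F_H$, with $0<\eta\le1$, satisfy
> $$\operatorname{dist}(\theta,\theta')\le C\eta^{1/(d+2)}.$$
> The proof is in Appendix C.2.

We measure how strongly the Tail concentrates near hyperplanes by
$$\omega(h)=\sup_{\|u\|=1}P_T\big(|\langle u,x\rangle|\le h\|x\|\big).$$

> **Theorem 3.4.** Under Assumption 3.2, let $\mathrm{IF}\ge k$, and let $h\in(0,1]$ satisfy $\omega(h)\le\mathrm{IF}\cdot h^{d+1}$. If $\eta\le h^{d+2}$, then every $\eta$-optimal $\theta$ for $F$ and every $\eta$-optimal $\theta'$ for $F_H$ satisfy
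> $$\operatorname{dist}(\theta,\theta')\le Ch.$$
> The proof is in Appendix C.3.

Call a Tail *anti-concentrated* if $\omega(h)\le Kh$ at $h=(K/\mathrm{IF})^{1/d}$, with $K$ at most polylogarithmic in $\mathrm{IF}$. The theorem then gives the rate $(K/\mathrm{IF})^{1/d}$. Tails of bounded density qualify with constant $K$. Since $\omega\le1$, the theorem also gives $\mathcal O(\mathrm{IF}^{-1/(d+1)})$ for every Tail.

### 3.3 Gaussian Case: A Matching Lower Bound

**Assumption 3.5.** There are two Head classes, with inputs $\mathcal N(0,I_d)$ and $\mathcal N(0,4I_d)$, and one Tail class. The Tail lies on the sphere of radius $s=\mathbb E\|X\|$, where $X\sim\mathcal N(0,I_d)$. The weight decay $\mu\in(0,0.1]$ is fixed.

> **Theorem 3.6.** Under Assumption 3.5, fix $d\ge2$, let $\mathrm{IF}$ be sufficiently large, and let $1\le n\le\mathrm{IF}^{1/d}/\log\mathrm{IF}$. Let the Tail be uniform on $n$ independent uniform points of its sphere. With probability at least $0.9$, for $\eta\le\mathrm{IF}^{-4}$, every $\eta$-optimal $\theta$ for $F$ and every $\eta$-optimal $\theta'$ for $F_H$ satisfy
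> $$\operatorname{dist}(\theta,\theta')\ge\frac{c}{\log^2\mathrm{IF}}\left(\frac{n^{d-1}}{\mathrm{IF}^2}\right)^{1/(d+1)}.\tag{1}$$
> For $n=\lfloor\mathrm{IF}^{1/d}/\log\mathrm{IF}\rfloor$, on the same event, the Tail is anti-concentrated and
> $$\frac{c\,\mathrm{IF}^{-1/d}}{\log^3\mathrm{IF}}\le\operatorname{dist}(\theta,\theta')\le C\,\mathrm{IF}^{-1/d}\log\mathrm{IF}.\tag{2}$$
> The constants depend only on $d$ and $\mu$. The proof is in Appendix C.5.

**Remark 3.7.** For $n=1$ the Tail is a single point, which by symmetry can be fixed arbitrarily. Equation (1) then gives $c\,\mathrm{IF}^{-2/(d+1)}/\log^2\mathrm{IF}$, already slower than $1/\sqrt{\mathrm{IF}}$ for $d\ge4$.

The exponent in Theorem 3.3 is also optimal. The proof of Theorem 3.4 shows that both networks in (2) are $\mathrm{IF}^{-(d+2)/d}$-optimal for $F_H$, up to logarithms, so a larger exponent would contradict (2).

### 3.4 Extension to High Dimensions

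The rate $\mathrm{IF}^{-1/d}$ suggests that Head dominance may require exponential imbalance. Theorem 3.6 does not establish this, because its constants depend on $d$. A second construction does. Write $\|W\|^2=\sum_j\|w_j\|^2$.

> **Theorem 3.8.** Under Assumption 3.5, for every $\delta\in(0,1)$ there are $c,C>0$, depending only on $\delta$ and $\mu$, with the following property. If $d\ge C$ and $C\le\mathrm{IF}\le e^{cd}$, there is a Tail whose density relative to the uniform distribution on its sphere lies in $[\frac12,\frac32]$, such that for $\eta\le(d\cdot\mathrm{IF})^{-C}$, every $\eta$-optimal $\theta$ for $F$ and every $\eta$-optimal $\theta'$ for $F_H$ of the same width satisfy
> $$\sum_j|\langle w_j,w_j'\rangle|\le\delta\,\|W\|\|W'\|,\qquad\|W\|,\|W'\|\ge c,\qquad\|f_\theta-f_{\theta'}\|_{L^2(P_H)}\le\frac C{\mathrm{IF}}.\tag{3}$$
> The proof is in Appendix C.6.

The two initializations allowed in [1] can therefore make nearly identical predictions while their hidden weights are almost orthogonal under every matching of neurons.

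### 3.5 Extension to Finite Datasets

> **Proposition 3.9.** Under Assumption 3.5, let $\eta\in(0,1)$ and $m\ge Cd/\eta$. Draw $n_T\ge Cd^3/\eta^2$ independent Tail samples and $\mathrm{IF}\cdot n_T$ independent samples from each Head class. With probability at least $0.99$, all global minimizers of the width-$m$ empirical versions of $F$ and $F_H$ are $\eta$-optimal for $F$ and $F_H$, respectively. The constant depends only on $\mu$. The proof is in Appendix C.7.

Our lower bounds thus apply to the quantity studied in [1], the Euclidean distance from an empirical minimizer to the set of empirical Head minimizers. They do not contradict that work's conditional theorem. They show that its conclusion cannot hold uniformly in the width and sample size when $d\ge3$.

**Limitations.** **Scope.** We treat two layers, squared loss, and hidden units without biases. The results concern minimizers and near-minimizers, not training dynamics. Proposition 3.9 requires many samples in every class. **Choice of Tail.** The Tails in (2) and (3) depend on $\mathrm{IF}$, although the one in Remark 3.7 does not. **Arbitrary Tails.** Without anti-concentration, we only locate the worst-case exponent between $1/(d+1)$ and $1/d$.

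## 4 Conclusion

For wide two-layer ReLU networks, the error bound behind Head dominance has exponent $1/(d+2)$, and the resulting rate for anti-concentrated Tails is $\mathrm{IF}^{-1/d}$. Neither exponent can be improved. In high dimension, exponential imbalance can leave the weights almost orthogonal even when the predictions agree. This suggests that the connection between LTR and CL for wide networks is better measured through predictions than through weights.

# Appendix

## A Related Works

### A.1 Long-Tailed Recognition

Theory for imbalanced training describes last-layer geometry [14] and learning dynamics [15]. The distance to the Head-only solution is the subject of [1]. Our proof of Theorem 3.4 begins with their comparison of the two objectives.

### A.2 Stability of Wide Networks

The representation of wide networks by measures, and the associated dual certificate, are standard [3, 10, 11]. Inverse stability from functions to parameters is known on a restricted parameter set, for a Sobolev norm on functions [12]. Quantitative convergence of training for infinite-width ReLU networks is studied in [13].

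Hölder stability of the inverse cosine transform, proved by smoothing and then inverting spherical harmonics, goes back to [5, 6]. Lemma C.1(b) follows that approach with second-order test functions. Lemma C.2 is an analogue of Rio's inequality [7], recently extended to all dimensions in [8], for a transport distance of the Hellinger–Kantorovich type [9].

## B Notation

- $\mathbb S$ is the unit sphere, $\sigma$ its uniform probability measure, and $\Delta$ its Laplacian.
- An *$h$-slab* is a set $\{\xi\in\mathbb S:|\langle u,\xi\rangle|\le h\}$ with $u\in\mathbb S$. For fixed $d$ and $h\le1$, its measure is of order $h$.
- $\|\cdot\|_2$ and $\|\cdot\|_Q$ are the norms of $L^2(\sigma)$ and $L^2(Q)$. Matrices carry the Frobenius norm.
- $u_j=w_j/\|w_j\|$, chosen arbitrarily in $\mathbb S$ if $w_j=0$.
- $\mathcal C\rho(x)=\int|\langle u,x\rangle|\,d\rho(u)$ is the cosine transform. A function $\psi$ is identified with the measure $\psi\sigma$.
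- $c$ and $C$ may change from line to line. In C.1–C.3 they depend on the parameters listed in Section 3.2. In C.5 they depend on $d$ and $\mu$. In C.4, C.6, and C.7 they do not depend on $d$.

## C Proofs

### C.1 Auxiliary Lemmas

We use two classical facts.

**(F1)** The operator $\mathcal C$ annihilates spherical harmonics of odd degree. It multiplies those of even degree $\ell$ by a number $\lambda_\ell$ with $|\lambda_\ell|\asymp(1+\ell)^{-(d+2)/2}$ [16].

**(F2)** For $\phi\in C^{1,1}(\mathbb S)$ and $n\ge1$, some polynomial of degree at most $n$ approximates $\phi$ uniformly within $Cn^{-2}\|\phi\|_{C^{1,1}}$ [17].

Since $z_+=(|z|+z)/2$, every network can be written as
$$f_\theta(x)=\mathcal C\rho_\theta(x)+\bar B_\theta x+b,\qquad\rho_\theta=\tfrac12\sum_j\|w_j\|a_j\delta_{u_j},\qquad\bar B_\theta=B+\tfrac12\sum_ja_jw_j^\top.$$
If $g(x)=g_0(x)+Ax+b$, where $g_0$ is even and positively homogeneous of degree one, then
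$$\|g_0\|_2+\|A\|+\|b\|\le C\|g\|_H.\tag{4}$$
To see this, bound $P_H$ below by a multiple of Lebesgue measure on the unit ball. There the odd part $Ax$ is orthogonal to the even part. Along each direction $\xi$, the integral $\int_0^1\|\lambda g_0(\xi)+b\|^2\lambda^{d-1}d\lambda$ is a positive definite form in $(g_0(\xi),b)$.

Let $\Theta=\{\theta:F_H(\theta)\le3\}$. The zero network has objective $1/2$, and $F_H\le2F$ when $\varepsilon\le1/2$. Hence $\Theta$ contains all $1$-optimal networks for either objective. By (4), networks in $\Theta$ have uniformly bounded parameter norm, Lipschitz constant, and total variation $\|\rho_\theta\|_{\mathrm{TV}}$. In particular, $\|f_\theta(x)\|\le C(1+\|x\|)$.

For $h\in(0,1]$, call an even function $\phi$ on $\mathbb S$ *$(K,h)$-smooth* if some even $\tilde\phi$ satisfies $\|\tilde\phi\|_{C^{1,1}}\le K$ and $\|\phi-\tilde\phi\|_\infty\le Kh^2$. We apply the next lemma to vectors coordinatewise.

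**Lemma C.1.**

(a) If the variation of a signed measure $\nu$ gives mass at most $\omega$ to every $h$-slab, then $\|\nu\|_{\mathrm{TV}}\le C\omega/h$, and $\mathcal C\nu$ is $(C\omega/h,h)$-smooth.

(b) If $\phi$ is $(K,h)$-smooth, then every finite signed measure $\rho$ satisfies
$$\Big|\int\phi\,d\rho\Big|\le CK\big(h^2\|\rho\|_{\mathrm{TV}}+h^{1-d/2}\|\mathcal C\rho\|_2\big).$$

*Proof.* (a) Averaging the slab bound over $u$ gives the first claim. Fix a smooth even $\chi$ with $\chi(z)=|z|$ for $|z|\ge1$, and put
$$\tilde\phi(u)=\int h\chi(\langle u,\xi\rangle/h)\,d\nu(\xi).$$
Its value and gradient on $\mathbb S$ are at most $C\|\nu\|_{\mathrm{TV}}$. Only the slab of $u$ contributes to its ambient Hessian and to $\tilde\phi(u)-\mathcal C\nu(u)$. These are therefore at most $C\omega/h$ and $Ch\omega$, respectively.

(b) Let $n=\lceil1/h\rceil$. By (F2) and symmetrization, there is an even polynomial $p$ of degree at most $n$ with $\|p-\tilde\phi\|_\infty\le CKh^2$. Let $\Pi$ project onto harmonics of degree at most $n$. Since $p=\Pi\tilde\phi+\Pi(p-\tilde\phi)$ and $d\ge2$, (F1) gives
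$$\|\mathcal C^{-1}p\|_2\le Cn^{(d-2)/2}\|(1-\Delta)\tilde\phi\|_2+Cn^{(d+2)/2}Kh^2\le CKh^{1-d/2}.$$
Now use $\int p\,d\rho=\int(\mathcal C^{-1}p)(\mathcal C\rho)\,d\sigma$ and $\|\phi-p\|_\infty\le CKh^2$. ∎

**Lemma C.2.** Let $(w_i)$ and $(w'_j)$ be finite families in $\mathbb R^d$, and let $\iota>0$. There is an even, 2-homogeneous function $G$ with 2-Lipschitz gradient such that the families can be split, flipped, padded, and paired with total squared distance at most
$$2\Big(\sum_iG(w_i)-\sum_jG(w_j')\Big)+\iota.$$

*Proof.* Pair zero vectors with added zeros. If one family has no other vectors, take $G=\pm q$, where $q(w)=\|w\|^2/2$.

Otherwise put $m_i=\|w_i\|^2$, $m_j'=\|w_j'\|^2$, and $c_{ij}=|\langle u_i,u_j'\rangle|$. Split these masses into nonnegative parts, $m_i=\sum_jm_{ij}$ and $m_j'=\sum_im_{ij}'$. Pairing the pieces indexed by $(i,j)$, with the better sign, costs
$$\sum_im_i+\sum_jm_j'-2\sum_{i,j}c_{ij}\sqrt{m_{ij}m_{ij}'}.$$
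We have $2\sqrt{mm'}=\inf_{t>0}(tm+m'/t)$. The expression inside the infimum is linear in the masses and convex in $t$, and the splittings form a compact convex set. Sion's minimax theorem gives
$$\max\,2\sum_{i,j}c_{ij}\sqrt{m_{ij}m_{ij}'}=\inf_{t_{ij}>0}\Big(\sum_im_i\max_jc_{ij}t_{ij}+\sum_jm_j'\max_i\frac{c_{ij}}{t_{ij}}\Big).$$
Hence there are $p_i,p_j'>0$ with $p_ip_j'\ge c_{ij}^2$ such that the best pairing costs at most
$$\sum_im_i(1-p_i)+\sum_jm_j'(1-p_j')+\iota.$$

Define $\varphi(w)=\frac12\max_j\langle w,u_j'\rangle^2/p_j'$. Then $\varphi(u_i)\le p_i/2$, and the convex conjugate satisfies $\varphi^*(u_j')\le p_j'/2$. The cost is therefore at most
$$2\sum_i(q-\varphi)(w_i)+2\sum_j(q-\varphi^*)(w_j')+\iota.$$

The Moreau envelope $e_\varphi(w)=\min_z[\varphi(z)+q(w-z)]$ is even, 2-homogeneous, and convex, with 1-Lipschitz gradient. Moreau's identity states that $e_\varphi+e_{\varphi^*}=q$. Choosing $z=w/2$ gives $4e_\varphi\le\varphi+q$ and $4e_{\varphi^*}\le\varphi^*+q$. Thus $G=2q-4e_\varphi$ satisfies $q-\varphi\le G$ and $q-\varphi^*\le-G$, and it has the required regularity. ∎

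### C.2 Proof of Theorem 3.3

**Theorem 3.3 (restated, slightly extended).** *If $\theta,\theta'\in\Theta$ are $\eta$-optimal for $F_H$, with $0<\eta\le3$, then $\operatorname{dist}(\theta,\theta')\le C\eta^{1/(d+2)}$.*

*Proof Sketch.* A dual certificate nearly determines each output weight from its hidden weight. Lemma C.1 shows that smooth test functions barely distinguish the two families of hidden weights, and Lemma C.2 converts this into a pairing.

*Proof.* The pairs $(f_\theta,t)$ with $t\ge R(\theta)$ form a convex cone, by concatenation and rescaling of networks. On its closure in $L^2(P_H)\times\mathbb R$, the continuous, convex, coercive function $\frac12\|f-y\|_H^2+t$ attains its minimum at some $(f_0,t_0)$. As a limit of networks in $\Theta$, the function $f_0$ satisfies $\|f_0(x)\|\le C(1+\|x\|)$ almost surely.

Let $r=y-f_0$. First-order optimality gives $\langle r,f\rangle_H\le t$ on the cone, with equality at $(f_0,t_0)$. In particular, $r$ is orthogonal to affine functions. Define
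$$\Lambda(w)=\frac1\mu\mathbb E_H[r\langle w,x\rangle_+]=\frac1{2\mu}\mathbb E_H[r|\langle w,x\rangle|].$$
This function is even, positively homogeneous, and $C$-Lipschitz. Testing the optimality inequality on the neuron $(\Lambda(w),w)$ gives $\|\Lambda(w)\|\le\|w\|$. Expanding the square yields
$$F_H(\theta)-\inf F_H=\tfrac12\|f_\theta-f_0\|_H^2+\frac\mu2\sum_j\|a_j-\Lambda(w_j)\|^2+\frac\mu2\sum_j\big(\|w_j\|^2-\|\Lambda(w_j)\|^2\big).\tag{5}$$
All three terms are nonnegative. With (4), this gives
$$\|f_\theta-f_{\theta'}\|_H+\|\mathcal C(\rho_\theta-\rho_{\theta'})\|_2+\|\bar B_\theta-\bar B_{\theta'}\|+\|b-b'\|\le C\sqrt\eta.\tag{6}$$

Put $h=(\eta/3)^{1/(d+2)}$, so that $\sqrt\eta\le Ch^2$. The function $\Lambda$ is the cosine transform of the image of $r\|x\|\,dP_H/(2\mu)$ under $x\mapsto x/\|x\|$. By the density bound, this measure has variation at most $Ch$ on each $h$-slab. By Lemma C.1(a), $\Lambda$ is $(C,h)$-smooth.

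Take $G$ from Lemma C.2 with $\iota=h^2$. Then $G\Lambda$ is also $(C,h)$-smooth. By (5) and Cauchy–Schwarz,
$$\Big|\sum_jG(w_j)-2\int\langle G\Lambda,d\rho_\theta\rangle\Big|\le C\sum_j\big|\|w_j\|^2-\langle a_j,\Lambda(w_j)\rangle\big|\le C\sqrt\eta.$$
The same holds for $\theta'$. Lemma C.1(b) and (6) now imply
$$\sum_jG(w_j)-\sum_jG(w_j')\le C\big(\sqrt\eta+h^2+h^{1-d/2}\sqrt\eta\big)\le Ch^2.$$

After the operations of Lemma C.2, we therefore have $\sum_j\|w_j-w_j'\|^2\le Ch^2$. These operations preserve the objective, so (5) and (6) still apply. Since $\Lambda$ is Lipschitz, (5) gives $\sum_j\|a_j-a_j'\|^2\le Ch^2$. Finally, (6) and the formula for $\bar B_\theta$ give $\|B-B'\|+\|b-b'\|\le Ch$. ∎

### C.3 Proof of Theorem 3.4

**Theorem 3.4 (restated).** *If $\omega(h)\le\mathrm{IF}\cdot h^{d+1}$ and $\eta\le h^{d+2}$, then $\eta$-optimal networks for $F$ and $F_H$ are within distance $Ch$.*

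*Proof Sketch.* Any increase in the Head objective must be paid for by the Tail. Lemma C.1 bounds the Tail's gain in terms of that same increase.

*Proof.* Let $\mathcal E=\max\{F_H(\theta),F_H(\theta')\}-\inf F_H$. Since $F=F_H+\varepsilon(\mathcal L_T-\mathcal L_H)$ and $F(\theta)\le F(\theta')+\eta$,
$$\mathcal E\le2\eta+\varepsilon|\mathcal L_H(\theta)-\mathcal L_H(\theta')|+\varepsilon|\mathcal L_T(\theta)-\mathcal L_T(\theta')|.$$
Equation (6) holds with $\mathcal E$ in place of $\eta$, so the Head difference is at most $C\sqrt{\mathcal E}$.

The Tail difference is $\mathbb E_T\langle\bar r,f_\theta-f_{\theta'}\rangle$, where $\bar r=(f_\theta+f_{\theta'})/2-y$ is bounded on the Tail. The affine part of $f_\theta-f_{\theta'}$ contributes at most $C\sqrt{\mathcal E}$. The remaining part contributes $\int\langle\mathcal C\nu,d(\rho_\theta-\rho_{\theta'})\rangle$, where $\nu$ is the image of $\bar r\|x\|\,dP_T$ on $\mathbb S$. This measure has variation at most $C\omega(h)$ on every $h$-slab.

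Averaging over slabs shows that $\omega(h)\ge ch$. Lemma C.1 and $\varepsilon\le k/\mathrm{IF}$ thus give
$$\mathcal E\le2\eta+C\varepsilon\frac{\omega(h)}h\big(h^2+h^{1-d/2}\sqrt{\mathcal E}\big)\le C\big(h^{d+2}+h^{(d+2)/2}\sqrt{\mathcal E}\big).$$
Hence $\mathcal E\le Ch^{d+2}$. Both networks lie in $\Theta$, so Appendix C.2 completes the proof. ∎

### C.4 The Rotation-Invariant Problem

From here on, Assumption 3.5 holds. Let $Q_\lambda=(1-\lambda)P_H+\lambda U$, where $U$ is uniform on the sphere of radius $s$ and has label $e_3$. Put
$$Z(x)=\int\langle u,x\rangle_+\,d\sigma(u)=\frac{\|x\|}{\sqrt{2\pi}\,s}.$$
With moments taken under $Q_\lambda$, define
$$\gamma=\operatorname{Cov}(Z,y),\qquad v=\frac\gamma{\|\gamma\|},\qquad\beta=\frac{\|\gamma\|-\mu}{\operatorname{Var}Z},\qquad f^\circ=\beta(Z-\mathbb EZ)v+\mathbb Ey.$$
On the Tail sphere, $f^\circ-e_3$ is a constant vector $t$. Set
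$$\tau=-\langle t,v\rangle,\qquad D(\theta)=\frac\mu2\sum_j\big\|a_j-\|w_j\|v\big\|^2.$$

**Lemma C.3.** For $\lambda\le c$, we have $\beta,\tau\in[c,C]$, $\|t\|\le C$, and $\|f^\circ_\lambda-f^\circ_0\|_H\le C\lambda$. Moreover,
$$F_{Q_\lambda}(\theta)-\inf F_{Q_\lambda}=\tfrac12\|f_\theta-f^\circ\|_{Q_\lambda}^2+D(\theta).\tag{7}$$
If this quantity is at most $\mathcal E\le1$, then $\big|\|W\|^2-\beta\big|\le C\sqrt{\mathcal E}$.

For every finite even measure $\nu\ge0$, the function
$$f^\circ+\tfrac12v\,\mathcal C(\nu-\beta\sigma)\tag{8}$$
is a limit of networks with $D=0$, uniformly relative to $\|x\|$.

*Proof.* At $\lambda=0$, direct calculation gives
$$\mathbb EZ=\frac3{2\sqrt{2\pi}},\qquad\gamma=\frac{e_2-e_1}{4\sqrt{2\pi}},\qquad\frac1{8\pi}\le\operatorname{Var}Z\le\frac54,\qquad\tau=\frac\beta{2\sqrt{2\pi}}.$$
Here $\|\gamma\|>0.14$, while $\mu\le0.1$. The moments change by $\mathcal O(\lambda)$, uniformly in $d$, which proves the first claims.

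For (8), approximate $\nu$ weakly by measures $\sum_jm_j\delta_{u_j}$. Use the neurons $(a_j,w_j)=\sqrt{m_j}\,(v,u_j)$, with $B=0$ and $b=f^\circ(0)$.

The residual $r=y-f^\circ$ is orthogonal to affine functions. By rotation invariance,
$$\mathbb E[r\langle w,x\rangle_+]=\|w\|\,\mathbb E[rZ]=\mu\|w\|v.$$
Therefore
$$\langle r,f_\theta-f^\circ\rangle_{Q_\lambda}=\mu\Big(\sum_j\|w_j\|\langle a_j,v\rangle-\beta\Big).\tag{9}$$
Expanding the square proves (7) up to an additive constant. That constant is zero, by (8) with $\nu=\beta\sigma$.

If (7) is at most $\mathcal E\le1$, then $R(\theta)\le3/2$ and (9) is $\mathcal O(\sqrt{\mathcal E})$. Replacing $a_j$ by $\|w_j\|v$ in (9) costs another $\mathcal O(\sqrt{\mathcal E})$. This proves the bound on $\|W\|^2$. ∎

### C.5 Proof of Theorem 3.6

**Theorem 3.6 (restated).** *For a Tail on $n$ random points, (1) holds with probability at least $0.9$. For the largest permitted $n$, so does (2).*

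*Proof Sketch.* We rearrange the neurons inside the slab orthogonal to each Tail point, which lowers the full objective by an amount $\Gamma$. A slightly blurred Tail cannot pay for this gain. The full-data network must therefore respond differently to the Tail and its blurred copy, which no network close to a Head solution can do.

*Proof.* Use Lemma C.3 with $\lambda=0$. Write $L=\log\mathrm{IF}$, and let $s\xi_1,\dots,s\xi_n$ be the Tail points. With $g=f_\theta-f^\circ$, the objective $F(\theta)$ equals a constant plus
$$J(\theta)=\frac{1-\varepsilon}2\|g\|_H^2+D(\theta)+\varepsilon\langle r,g\rangle_H+\varepsilon\,\mathbb E_T\langle t,g\rangle+\frac\varepsilon2\|g\|_T^2.\tag{10}$$

**Step 1: An oscillating perturbation.** Fix a smooth even function $\chi$ supported in $(-1,1)$, with $\chi^{(2d-2)}(0)>0$. For small $h$, define
$$\chi_\xi(u)=\chi(\langle u,\xi\rangle/h),\qquad\psi_\xi=(h^2\Delta)^d\chi_\xi.$$
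On functions of $z=\langle u,\xi\rangle/h$, we have
$$h^2\Delta=(1-h^2z^2)\partial_z^2-(d-1)h^2z\,\partial_z.$$
Thus $\psi_\xi=\chi^{(2d)}(z)+\mathcal O(h^2)$. It is even, has mean zero, is supported in the $h$-slab of $\xi$, and is bounded by a constant $C_1$.

Since $\int|z|\chi^{(2d)}(z)\,dz=2\chi^{(2d-2)}(0)$, the ratio $\mathcal C\psi_\xi(\xi)/h^2$ has a positive limit as $h\to0$. Normalize $\chi$ so that, for small $h$,
$$h^2\le\mathcal C\psi_\xi(\xi)\le2h^2.$$

By (F1), the multiplier of $\mathcal C(h^2\Delta)^d$ is $\mathcal O(h^{(d+2)/2})$ in degrees at most $1/h$. The multiplier of $\mathcal C$ obeys the same bound in higher degrees. Hence
$$\|\mathcal C\psi_\xi\|_2^2\le Ch^{d+2}\big(\|\chi_\xi\|_2^2+\|\psi_\xi\|_2^2\big)\le Ch^{d+3}.\tag{11}$$

**Step 2: Scales and random events.** Set $\kappa=\beta/(2C_1L)$, and define $h$ and $h'$ by
$$\kappa nh^{d+1}=c_1\varepsilon,\qquad h'=Ah.$$
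We will first choose the constant $c_1$ small and then the constant $A\ge1$ large. Since $(nh)^{d+1}\le CL^{1-d}\to0$, we have $h'\le1/n$ for large $\mathrm{IF}$.

Let $\Psi=\sum_i\mathcal C\psi_{\xi_i}$. Let $\tilde p$ be the density, relative to $\sigma$, of the average of the uniform distributions on the caps $\{\xi:\|\xi-\xi_i\|\le h'\}$. For large $\mathrm{IF}$, each of the following events fails with probability at most $1/40$, with constants independent of $c_1$ and $A$.

1. Every $(1/n)$-slab contains at most $2L$ of the $\xi_i$.
2. $\|\Psi\|_2^2\le Cnh^{d+3}$.
3. $\frac1n\sum_i\big(\Psi(\xi_i)-\mathcal C\psi_{\xi_i}(\xi_i)\big)^2\le h^4/4$.
4. $\|\tilde p\|_2^2\le C/(nh'^{\,d-1})$.

For event 1, take a $(1/n)$-net of $\mathbb S$ with at most $(3n)^d\le3^d\,\mathrm{IF}$ points. The count in the $(2/n)$-slab of a net point is binomial with bounded mean, so it exceeds $2L$ with probability at most $e^{-2L}$. A union bound suffices.

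For events 2 and 3, the identity $\mathbb E_\xi\psi_\xi\equiv0$ makes the cross terms vanish in expectation. By (11), both left-hand sides have expectation at most $Cnh^{d+3}=o(h^4)$. For event 4, we have $\mathbb E\|\tilde p\|_2^2\le1+C/(nh'^{\,d-1})$ and $nh'^{\,d-1}\le1$. Markov's inequality handles these three events.

Assume from now on that all four events hold.

**Step 3: A competitor.** By event 1, the even measure $\nu=(\beta+\kappa\sum_i\psi_{\xi_i})\sigma$ is nonnegative. In (8), it gives
$$g(x)=\tfrac\kappa2\|x\|\,\Psi(x/\|x\|)\,v.$$
Since $\Psi$ has mean zero, rotation invariance gives $\langle r,g\rangle_H=0$. By event 3,
$$\frac1n\sum_i\Psi(\xi_i)\ge\frac{h^2}2,\qquad\frac1n\sum_i\Psi(\xi_i)^2\le Ch^4.$$
Using event 2 and $s\ge1$ in (10), we obtain
$$\inf J\le C\kappa^2nh^{d+3}-\frac\tau4\varepsilon\kappa h^2+C\varepsilon\kappa^2h^4.$$
The first term equals $Cc_1\varepsilon\kappa h^2$. For small $c_1$ and large $\mathrm{IF}$, it follows that
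$$\inf J\le-\Gamma,\qquad\Gamma:=\frac\tau8\varepsilon\kappa h^2=\frac{\tau c_1}8\cdot\frac{\varepsilon^2}{nh^{d-1}}.\tag{12}$$

**Step 4: Comparing the Tail with its blurred copy.** Define the linear functional
$$T(f)=\mathbb E_T\langle t,f\rangle-\int\langle t,f(s\xi)\rangle\,\tilde p(\xi)\,d\sigma(\xi).$$
It vanishes on constants and on $f^\circ$.

First consider the Head network $\theta'$. The function $f_{\theta'}-f^\circ$ is $C$-Lipschitz. By (4) and (7), its mean square on the Tail sphere is at most $C\eta$. Integrating over a cap around its maximum shows that its supremum there is at most $C\eta^{1/(d+1)}$. Also,
$$(\kappa h^2)^{d+1}=\kappa^{d-1}(c_1\varepsilon/n)^2\ge cL^{1-d}\,\mathrm{IF}^{-3}.$$
Since $\eta\le\mathrm{IF}^{-4}$, we conclude that $\varepsilon|T(f_{\theta'})|=o(\Gamma)$.

Next, a neuron $(a,w)$ contributes $\langle t,a\rangle Y(w)$ to $T$, where
$$Y(w)=\frac sn\sum_i\mathbb E\big[\langle w,\xi_i\rangle_+-\langle w,\xi_i'\rangle_+\big]$$
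and $\xi_i'$ is uniform in the $i$th cap. If $\xi_i$ lies outside the $h'$-slab of $w/\|w\|$, the two inner products have the same sign. The gradient of the $i$th summand then has norm at most $h'$. By event 1, at most $2L$ indices remain, each with gradient of norm at most $2$.

Thus $Y$ is $(CL/n)$-Lipschitz, and $Y(0)=0$. The skip term contributes a $Ch'$-Lipschitz function of $B$. For $\theta,\theta'\in\Theta$ of equal width, Cauchy–Schwarz gives
$$|T(f_\theta)-T(f_{\theta'})|\le\frac{CL}n\|\theta-\theta'\|.\tag{13}$$

**Step 5: Conclusion.** Let $\theta$ be $\eta$-optimal for $F$, and put $g=f_\theta-f^\circ$. By (4), the integral of $\langle t,g\rangle$ against the blurred Tail is at most $C\|\tilde p\|_2\|g\|_H$ in absolute value. So is $\langle r,g\rangle_H$, since $\|\tilde p\|_2\ge1$. Equations (10), (12), and (13) yield
$$-\Gamma+\eta\ge J(\theta)\ge\tfrac14\|g\|_H^2-C\varepsilon\|\tilde p\|_2\|g\|_H-o(\Gamma)-\frac{C\varepsilon L}n\|\theta-\theta'\|.$$
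The first two terms on the right sum to at least $-C\varepsilon^2\|\tilde p\|_2^2$. By event 4 and (12), this is at least $-\Gamma/4$ for large $A$. Also $\eta=o(\Gamma)$, because $\Gamma\ge c\varepsilon^2$. Therefore
$$\|\theta-\theta'\|\ge\frac{cn\Gamma}{\varepsilon L}\ge\frac{cnh^2}{L^2}\ge\frac{cn}{L^2}\Big(\frac\varepsilon n\Big)^{2/(d+1)}.$$
The operations of Definition 3.1 preserve $\eta$-optimality, so this proves (1).

For $n=\lfloor\mathrm{IF}^{1/d}/L\rfloor$, substitution gives the lower bound in (2). Event 1 gives $\omega(1/n)\le2L/n\le\mathrm{IF}\cdot n^{-(d+1)}$. Thus the Tail is anti-concentrated with $K=\mathrm{IF}/n^d\asymp L^d$. Theorem 3.4 at scale $1/n$ gives the upper bound. ∎

### C.6 Proof of Theorem 3.8

**Theorem 3.8 (restated).** *For $d\ge C$ and $C\le\mathrm{IF}\le e^{cd}$, some Tail with density in $[\frac12,\frac32]$ forces (3).*

*Proof Sketch.* We modulate the Tail density so that it slightly rewards neurons on $N$ prescribed lines. These lines fit the Head well enough that almost all the full-data weight moves onto them. An accurate Head-only solution must instead be nearly orthogonal to all of them.

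*Proof.* **Step 1: A localized kernel.** For unit vectors $u,z$ with $\langle u,z\rangle=\varrho$, and for $\alpha\ge1$, define
$$\Phi_\alpha(\varrho)=\mathbb E\Big[|\langle u,X\rangle|\big(e^{-\alpha^2/2}-\cos(\alpha\langle z,X\rangle)\big)\Big].$$
Conditioning on $\langle u,X\rangle$ gives $\Phi_\alpha(\varrho)=e^{-\alpha^2/2}\big(I(0)-I(\alpha\varrho)\big)$, where
$$I(a)=\frac1{\sqrt{2\pi}}\int|x|e^{-(x-ia)^2/2}\,dx.$$
The function $I$ is even, and two integrations by parts give $I''(a)=-\sqrt{2/\pi}\,e^{a^2/2}$. Hence
$$\Phi_\alpha(\varrho)=\sqrt{2/\pi}\;\alpha^2e^{-\alpha^2/2}\int_0^{|\varrho|}(|\varrho|-x)e^{\alpha^2x^2/2}\,dx.\tag{14}$$
It follows that
$$0\le\Phi_\alpha(\varrho)\le\min\big\{\varrho^2\Phi_\alpha(1),\ \alpha^2e^{-\alpha^2(1-\varrho^2)/2}\big\},\qquad c\alpha^{-2}\le\Phi_\alpha(1)\le2.\tag{15}$$
The lower bound on $\Phi_\alpha(1)$ comes from the range $1-\alpha^{-2}\le x\le1$ in (14).

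**Step 2: The Tail.** Use Lemma C.3 with $\lambda=\varepsilon$, and write $Q=Q_\varepsilon$. Let $N=\lceil d\cdot\mathrm{IF}\rceil^4$ and $\alpha^2=20\log N$. By the choice of the constants in the theorem, we may assume that $d$ is large and $(\log N)/d$ is small. Define
$$\zeta_z(\xi)=s^{-1}\,\mathbb E\big[\|X\|\cos(\alpha\|X\|\langle z,\xi\rangle)\big],\qquad\bar\zeta=\int\zeta_z\,d\sigma.$$
There exist $z_1,\dots,z_N\in\mathbb S$ with the following properties.

1. $|\langle z_i,z_j\rangle|\le1/8$ for $i\ne j$.
2. $\big\|\sum_i(\zeta_{z_i}-\bar\zeta)\big\|_\infty\le C_2\alpha\sqrt{dN}$.
3. The measure $\nu=\frac\beta{2N}\sum_i(\delta_{z_i}+\delta_{-z_i})$ satisfies $\|\mathcal C(\nu-\beta\sigma)\|_Q^2\le C/N$.

Indeed, draw the $z_i$ independently and uniformly. Property 1 fails with probability at most $2N^2e^{-d/128}$.

For property 2, $\zeta_z(\xi)$ is a function of $\langle z,\xi\rangle$ with Lipschitz constant at most $\alpha d/s\le C\alpha\sqrt d$. Symmetrization and the contraction principle [18] bound the expected supremum by four times this constant times $\mathbb E\|\sum_i\pm z_i\|\le\sqrt N$, where the signs are independent and uniform.

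For property 3, the expectation is at most $\beta^2\,\mathbb E_Q\|x\|^2/(dN)\le C/N$. By Markov's inequality, all three properties hold together with positive probability.

Give the Tail direction the density $1+\zeta$, where
$$\zeta=-\kappa\sum_i(\zeta_{z_i}-\bar\zeta),\qquad\kappa=\frac1{2C_2\alpha\sqrt{dN}}.$$
The function $\zeta$ is even, has mean zero, and satisfies $|\zeta|\le1/2$. Put
$$V(u)=\sum_i\frac{\Phi_\alpha(\langle u,z_i\rangle)}{\Phi_\alpha(1)},\qquad\bar V=\int V\,d\sigma,\qquad M(u)=\max_i|\langle u,z_i\rangle|.$$
In polar coordinates, $s\,\mathcal C\zeta_z(u)$ is a constant minus $\Phi_\alpha(\langle u,z\rangle)$. Since $\mathcal C\zeta$ has mean zero,
$$s\,\mathcal C\zeta=\kappa\Phi_\alpha(1)(V-\bar V).$$

By property 1, $\langle u,z_i\rangle^2+\langle u,z_j\rangle^2\le9/8$ for $i\ne j$. Thus all but the largest of the numbers $|\langle u,z_i\rangle|$ are at most $3/4$. Equation (15) gives
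$$V(z_i)\ge1,\qquad0\le V(u)\le M(u)^2+CN\alpha^4e^{-7\alpha^2/32}\le M(u)^2+\frac1N.\tag{16}$$

**Step 3: The full-data weights lie near the prescribed lines.** Let $g=f_\theta-f^\circ$ and $\Gamma=\varepsilon\kappa\Phi_\alpha(1)\tau/2$. We have
$$F(\theta)=F_Q(\theta)+\frac\varepsilon2\int\zeta(\xi)\,\|t+g(s\xi)\|^2\,d\sigma(\xi).$$
Since $\zeta$ is orthogonal to affine functions, (7) gives
$$F(\theta)-\inf F_Q=\tfrac12\|g\|_P^2+D(\theta)+S(\theta),\qquad S(\theta)=\frac\Gamma\tau\sum_j\langle t,a_j\rangle\|w_j\|\big(V(u_j)-\bar V\big).\tag{17}$$
By (15) and the choice of $N$,
$$\sqrt\Gamma\le\frac C{d\cdot\mathrm{IF}},\qquad\frac1{N\Gamma}\le\frac{C\alpha^3}{d^{3/2}\,\mathrm{IF}}\le\frac Cd.\tag{18}$$

The measure $\nu$ of property 3 defines, through (8), a network for which (17) is at most $C/N-\Gamma\beta(1-\bar V)$. Taking $\eta\le1/N$, the same bound holds for our $\eta$-optimal $\theta$, with a larger $C$.

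Since $R(\theta)\le3/2$ and $0\le V\le2$, we have $|S(\theta)|\le C\Gamma$. Also $P\ge Q/2$. Therefore
$$\|g\|_Q^2+D(\theta)\le C\Gamma.\tag{19}$$
By Lemma C.3 and (18), $\|W\|^2=\beta+\mathcal O(1/d)$. Replacing $a_j$ by $\|w_j\|v$ changes $S(\theta)/\Gamma$ by $\mathcal O(1/d)$. Dropping the two nonnegative terms in (17) and dividing by $\Gamma$ now gives
$$\sum_j\|w_j\|^2\big(V(u_j)-\bar V\big)\ge\|W\|^2(1-\bar V)-\frac Cd.$$
With (16), this yields
$$\sum_j\|w_j\|^2\big(1-M(u_j)^2\big)\le\frac Cd.\tag{20}$$

**Step 4: The Head-only weights avoid these lines.** Apply Lemma C.3 with $\lambda=0$, marking its quantities with the subscript $0$. It gives $\|W'\|^2=\beta_0+\mathcal O(\sqrt\eta)$. Set
$$\alpha'^2=16\delta^{-2}\log N\le d/2,$$
and require $\eta\le e^{-\alpha'^2}=N^{-16/\delta^2}$.

For $z\in\mathbb S$, the test function $e^{-\alpha'^2/2}-\cos(\alpha'\langle z,x\rangle)$ is bounded by $2$ and is orthogonal to affine functions under $\mathcal N(0,I_d)$. Integrate it against $\langle v_0,f_{\theta'}-f_0^\circ\rangle$ under this distribution, which is the first Head class. By (7), the result is $\mathcal O(\sqrt\eta)$. Replacing $a_j'$ by $\|w_j'\|v_0$ costs another $\mathcal O(\sqrt\eta)$. Hence
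$$\sum_j\|w_j'\|^2\Phi_{\alpha'}(\langle u_j',z\rangle)\le\beta_0\int\Phi_{\alpha'}(\langle u,z\rangle)\,d\sigma(u)+C\sqrt\eta\le C\alpha'^2e^{-\alpha'^2/2}.$$
The last step uses (15) and $\int e^{\alpha'^2\langle u,z\rangle^2/2}d\sigma(u)\le\sqrt2$. The latter holds because the even moments of $\langle u,z\rangle$ are at most those of $\mathcal N(0,1/d)$.

For $|\varrho|\ge\delta$, restricting (14) to $[\delta/2,\delta]$ gives
$$\Phi_{\alpha'}(\varrho)\ge c\,\delta^2N^2\alpha'^2e^{-\alpha'^2/2}.$$
The neurons with $|\langle u_j',z\rangle|\ge\delta$ therefore have total squared norm at most $C/(\delta^2N^2)$. Summing over $z=z_1,\dots,z_N$ gives
$$\sum_j\|w_j'\|^2M(u_j')^2\le\delta^2\|W'\|^2+\frac C{\delta^2N}.\tag{21}$$

**Step 5: Conclusion.** Decomposing $u$ along its closest prescribed line shows that
$$|\langle u,u'\rangle|\le M(u')+\sqrt{1-M(u)^2}.$$
Both $\|W\|$ and $\|W'\|$ are bounded below. By (20), (21), and Cauchy–Schwarz, we get $\sum_j|\langle w_j,w_j'\rangle|\le2\delta\|W\|\|W'\|$ for large $d$. Replacing $\delta$ by $\delta/2$ gives the first inequality in (3).

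Finally, (18), (19), and Lemma C.3 give
$$\|f_\theta-f_{\theta'}\|_H\le C\big(\sqrt\Gamma+\varepsilon+\sqrt\eta\big)\le C/\mathrm{IF}.\qquad∎$$

### C.7 Proof of Proposition 3.9

**Proposition 3.9 (restated).** *With width at least $Cd/\eta$ and at least $Cd^3/\eta^2$ samples per class, empirical minimizers are $\eta$-optimal with probability at least $0.99$.*

*Proof Sketch.* Maurey's sampling argument controls the width, and uniform convergence controls the sample size.

*Proof.* Let $Q$ be $P$ or $P_H$. Take an $(\eta/4)$-optimal network for $F_Q$, and put $M=\sum_j\|a_j\|\|w_j\|\le R/\mu\le C$. Sample $m$ of its neurons independently, with probabilities proportional to $\|a_j\|\|w_j\|$. Rescale each to $\|a\|=\|w\|=\sqrt{M/m}$, and keep the affine term.

The resulting function is unbiased, the penalty does not increase, and the expected loss increases by at most $M^2\,\mathbb E_Q\|x\|^2/(2m)\le Cd/m$. Hence some network $\theta_m$ of width $m$ is $(\eta/2)$-optimal.

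Consider the dictionary consisting of the constant $1$ and the functions $\langle u,\cdot\rangle_+$ with $u\in\mathbb S$. Let $\Xi$ be the largest difference between the empirical and population means of a product of two dictionary elements, taken over all three classes. These products are Lipschitz in at most $2d$ bounded parameters. Their envelope and Lipschitz constant are at most $C(1+\|x\|^2)$, whose $L^2$ norm is at most $Cd$. The bracketing maximal inequality [19, Example 19.7 and Corollary 19.35] gives
$$\mathbb E\,\Xi\le Cd^{3/2}/\sqrt{n_T}.$$
Thus $\Xi\le c\eta$ with probability at least $0.99$, where $c$ can be made arbitrarily small by enlarging the constant in the proposition.

Within a class, each coordinate of $f_\theta-y$ is a combination of dictionary elements whose coefficients have $\ell_1$ norm at most
$$A(\theta)=1+R(\theta)/\mu+2\|B\|+\|b\|.$$
The empirical loss therefore satisfies $|\widehat{\mathcal L}_Q-\mathcal L_Q|\le CA^2\Xi$. The Head inputs are centered with covariance $\frac52I_d$, and $Q\ge\frac23P_H$. The triangle inequality in $L^2(P_H)$ then gives
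$$A^2\le C(1+R^2+\mathcal L_Q).$$

An empirical minimizer $\hat\theta$ has $R,\widehat{\mathcal L}_Q\le1/2$, by comparison with the zero network. It follows that $A(\hat\theta)^2\le C(1+A(\hat\theta)^2\Xi)$, so $A(\hat\theta)\le C$. Likewise $A(\theta_m)\le C$. Comparing the two networks gives
$$F_Q(\hat\theta)\le F_Q(\theta_m)+C\Xi\le\inf F_Q+\eta.\qquad∎$$
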